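\documentclass[11pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\df}{\dim_{\operatorname{fun}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\code}{code}
\DeclareMathOperator{\osc}{osc}

\title[Functional dimension at initialization]{The Functional Dimension of Deep ReLU Neural Networks at Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The functional dimension of a ReLU neural network counts the independent ways in which small changes of the parameters can change the network function. We determine its asymptotic value at a Gaussian He initialization. For input dimension $n_0\ge2$, width $n$ and depth $L$, we prove an explicit law of large numbers, valid whenever $L\to\infty$ and $n/(n_0L^3)\to\infty$. If $n_0$ is fixed, the functional dimension is $(1+o(1))\sqrt{8\pi n_0}\,n^2(\log L)^{3/2}$, although the network has about $n^2L$ parameters. If $n_0$ grows, the ratio of functional dimension to parameter count falls from $1$ to $0$ along an explicit curve at depths of order $\sqrt{n_0\log n_0}$. In all cases the functional dimension equals, to leading order, the number of weights whose endpoints are active together on some input but are not both active on every input.
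\end{abstract}

\maketitle

\section{Introduction and Main Results}\label{sec:intro}

A fully-connected ReLU network with architecture $(n_0,n_1,\ldots,n_L)$ has $D=\sum_{\ell=1}^L n_\ell(n_{\ell-1}+1)$ weights and biases, and each choice $\theta\in\R^D$ of them gives a network function $F^\theta$. The number of directions in which $F^\theta$ can actually be moved is the \emph{functional dimension} $\df(\theta)$ of Grigsby, Lindsey, Meyerhoff and Wu \cite{GLMW}. It is the largest rank that the parameter Jacobian, or equivalently the empirical neural tangent kernel, can have at $\theta$ on a finite data set. Whatever the data and the loss, a gradient step from $\theta$ lies in a fixed subspace of this dimension.

Rescaling a hidden neuron does not change $F^\theta$, so $\df(\theta)$ is at most $D$ minus the number of hidden neurons. Extending \cite{PL,GLR}, Grillo and Mont\'ufar \cite{GM} proved that this bound is attained whenever the input and hidden layers have width at least two. This settles the best case. Training, however, starts from a random parameter, and $\df$ is not constant on parameter space.

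Much less is known about the random variable $\df(\theta)$. Grigsby, Lindsey and Rolnick \cite{GLR} sampled it in small networks, saw it deteriorate with depth, and gave a partial list of mechanisms that lower it. With the aim of understanding its distribution, Brownlowe, Cornwell, Montes, Quijano, Stulman and Zhang \cite{BCM} computed the probability of one mechanism, a \emph{stably unactivated} neuron, in the second layer when $n_1\le n_0+1$. The closest result to ours is due to Yi and You \cite[Proposition 33]{YY}. They show that in wide Gaussian networks of fixed depth and input dimension, a positive fraction of the weights is used by no input. Such results bound $\df(\theta)$ from above. To our knowledge, not even its order of growth in the depth was known.

In this article we find $\df(\theta)$ asymptotically. We use the architecture $(n_0,n,\ldots,n,1)$ with $L$ layers. As in \cite{BCM}, the weights and biases of a layer are i.i.d. We take them to be He-normal \cite{He}, that is, $N(0,2/n_{\ell-1})$ in layer $\ell$, independently over the layers. All limits are taken along an arbitrary sequence of architectures with
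\begin{equation}\label{eq:regime}
n_0\ge2,\qquad L\to\infty,\qquad \frac{n}{n_0L^3}\to\infty .
\end{equation}
The input dimension may stay fixed or grow. Let $s(r)$ be the probability that a standard normal variable lies in $[-r,r]$, and put
\[
R_\ell=\frac{3\pi\sqrt{n_0\log \ell}}{\ell},\qquad
\Psi(r)=s(r)-\frac{s(r)^2}{4}+\frac{1-e^{-r^2/2}}{4}.
\]
The function $\Psi$ increases from $0$ to $1$ on $[0,\infty)$.

\begin{theorem}\label{thm:main}
Under \eqref{eq:regime},
\[
\frac{\df(\theta)}{n^2\sum_{\ell=2}^{L-1}\Psi(R_\ell)}\longrightarrow 1
\]
in mean, and hence in probability.
\end{theorem}

Since $D=(1+o(1))n^2L$, the theorem has the following consequences.

\begin{cor}\label{cor:regimes}
Assume \eqref{eq:regime}. The following limits hold in mean.
\begin{itemize}
\item[(a)] If $n_0$ is fixed, then
\[
\frac{\df(\theta)}{n^2(\log L)^{3/2}}\longrightarrow\sqrt{8\pi n_0}.
\]
\item[(b)] If $n_0\to\infty$ and $L/\sqrt{n_0\log n_0}\to\tau\in[0,\infty]$, then
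\[
\frac{\df(\theta)}{D}\longrightarrow\int_0^1\Psi\Big(\frac{3\pi}{\sqrt2\,\tau y}\Big)\,dy .
\]
The right side is read as $1$ for $\tau=0$ and as $0$ for $\tau=\infty$.
\end{itemize}
\end{cor}

Thus, in fixed input dimension, depth multiplies the available degrees of freedom by only a power of $\log L$, however large the width is.

We also identify where the other degrees of freedom go. Call a weight between two hidden neurons \emph{effective} if some input activates both neurons, and at least one of the two is not activated by every input. Let $Q(\theta)$ be the number of effective weights.

\begin{theorem}\label{thm:structure}
Under \eqref{eq:regime}, $\df(\theta)/Q(\theta)\to1$ in probability.
\end{theorem}

It is known that a weight between neurons that are never active together is invisible \cite{RK,GLR}. It is also elementary that neurons which are always active can be mixed by a change of basis. Both phenomena appear in the classification of conservation laws in \cite{YY}. Theorem \ref{thm:structure} says that, after these two are accounted for, all other mechanisms together remove a vanishing fraction of what is left.

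\begin{remark}\label{rem:dead}
Let $p_\ell$ be the probability that a neuron of layer $\ell$ is stably unactivated, the quantity studied in \cite{BCM} for $\ell=2$. Corollary \ref{cor:switch} gives $1-2p_\ell=(1+o(1))s(R_\ell)$ for $\ell\ge\log L$. For fixed $n_0$, Theorem \ref{thm:main} therefore becomes
\[
\df(\theta)=(1+o(1))\,n^2\sum_{\ell=1}^{L-1}(1-2p_\ell).
\]
In this regime the probabilities $p_\ell$ determine the functional dimension to leading order.
\end{remark}

Two known facts motivate the proof. At infinite width, angles between inputs contract like $3\pi/\ell$ \cite{CS,HDR}. As a result, deep neurons tend to be always on or always off \cite{Bal,DMSV}. We turn this into a sharp criterion, at finite width, for two neurons to have intersecting zero sets. The main difficulty is the lower bound on $\df(\theta)$. Rolnick and Kording \cite{RK} read a weight off the intersection of the zero sets of its endpoints, but in deep layers most effective weights have an endpoint with no zero set at all. We use intersections between distant layers instead. We compute the rank of the resulting information after freezing the activation patterns and replacing the weights by a sparse family of $0$'s and $1$'s.

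Section \ref{sec:prelim} fixes notation and collects standard tools. Section \ref{sec:lemmas} proves two deterministic bounds on $\df$ and describes the geometry of deep random neurons. The main results are deduced in Section \ref{sec:proof-main} from a key lower bound, Lemma \ref{lem:key}, which is proved in Section \ref{sec:key}. Section \ref{sec:other} comments on other architectures.

\section{Notation and Background}\label{sec:prelim}

From now on $d=n_0$, and ``neuron'' means a neuron in one of the hidden layers $1,\ldots,L-1$. Let $\sigma(t)=\max\{t,0\}$, applied coordinatewise. The output of hidden layer $\ell$ is $h_\ell(x)=\sigma(W_\ell h_{\ell-1}(x)+b_\ell)$, where $h_0(x)=x\in\R^d$. The last layer is affine.

\subsection{Neurons, codewords, and frozen networks}

Let $z_v:\R^d\to\R$ be the pre-activation of a neuron $v$. We say that $v$ is \emph{active} at $x$ if $z_v(x)>0$. Two neurons are \emph{co-active} if both are active at some input, and they \emph{cross} if their pre-activations have a common zero.

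\begin{defn}
An input $x$ is \emph{regular} if no $z_v(x)$ is zero. Its \emph{codeword} is the vector $\ba=(a_v)$ with $a_v=1$ if $v$ is active at $x$ and $a_v=0$ otherwise. The set of codewords of regular inputs is $\code(\theta)$.

Given any $0/1$ vector $\ba$ and any parameter $\vartheta\in\R^D$, the \emph{frozen network} replaces the ReLU at each neuron $v$ with multiplication by $a_v$. Its pre-activations $z_v^{\ba,\vartheta}$ and its output $F^{\ba,\vartheta}$ are affine functions of $x$, with coefficients polynomial in $\vartheta$.
\end{defn}

If $u$ lies in an earlier layer than $w$, define the \emph{gain} $G^\ba_{uw}$ as follows. Take all directed paths from $u$ to $w$ whose interior neurons $v$ have $a_v=1$, multiply the weights along each path, and add the products.

The next lemma is a form of the generic transversality in \cite{GL,Mas}.

\begin{lem}\label{lem:cube}
For almost every $\theta$, the following holds at every $x\in\R^d$. If $I=\{v:z_v(x)=0\}$, then each of the $2^{|I|}$ choices of nonzero signs for $(z_v)_{v\in I}$ occurs at regular inputs arbitrarily close to $x$.
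\end{lem}

\begin{proof}
Fix the weights, a vector $\ba$ and a set $I$. The gradients of the $z_v^{\ba,\theta}$ do not involve the biases, and the map from the hidden biases to $(z_v^{\ba,\theta}(0))_v$ is a unitriangular linear bijection. If the gradients with $v\in I$ satisfy a linear relation, a common zero forces the same relation on the constant terms. This happens only for a null set of biases. So for almost every $\theta$, and for all $\ba$ and $I$, the functions $z_v^{\ba,\theta}$, $v\in I$, have independent gradients whenever they have a common zero.

Now let $x$ and $I$ be as in the statement, and put $a_v=1$ exactly when $z_v(x)>0$. Near $x$ we have $z_v=z_v^{\ba,\theta}+\sum_{u}G^\ba_{uv}\sigma(z_u)$, where $u$ ranges over the elements of $I$ in layers before $v$. Given small numbers $t_v$, $v\in I$, we can solve $z_v^{\ba,\theta}(y)=t_v-\sum_uG^\ba_{uv}\sigma(t_u)$ for a point $y$ near $x$. Induction on the layer gives $z_v(y)=t_v$ for all $v\in I$.
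\end{proof}

Hence, for almost every $\theta$, regular inputs are dense and each neuron is of one of three kinds. Either $z_v<0$ everywhere, or $z_v>0$ everywhere ($v$ is \emph{always active}), or $z_v$ takes both signs ($v$ is \emph{switching}). A neuron is \emph{stably unactivated} if $\theta$ is in the interior of the set of parameters for which $z_v\le0$ on $\R^d$. That set is semialgebraic, so its boundary is null. Almost surely, then, the stably unactivated neurons are those of the first kind.

\subsection{Functional dimension}

The functional dimension is the dimension of the span of the gradients $\nabla_\theta F^\theta(x)$, taken over those $x$ for which the map $(\vartheta,y)\mapsto F^\vartheta(y)$ is smooth near $(\theta,x)$ \cite{GLMW}. When regular inputs are dense, continuity shows that they already give the whole span. For a set $\mathcal C$ of $0/1$ vectors, consider the polynomial map
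\[
\Lambda_{\mathcal C}(\vartheta)=(F^{\ba,\vartheta})_{\ba\in\mathcal C},
\]
whose values are tuples of affine functions. The following fact has a finite-sample counterpart in \cite{BMB}.

\begin{lem}\label{lem:generic}
For almost every $\theta$, $\df(\theta)$ is the maximum over all $\vartheta\in\R^D$ of the rank of the differential of $\Lambda_{\code(\theta)}$ at $\vartheta$.
\end{lem}

\begin{proof}
If $x$ is regular with codeword $\ba$, then $F^\vartheta(x)=F^{\ba,\vartheta}(x)$ for $\vartheta$ near $\theta$. Each codeword occurs on an open set of inputs, so $\df(\theta)$ is the rank of the differential of $\Lambda_{\code(\theta)}$ at $\theta$. There are finitely many maps $\Lambda_{\mathcal C}$, and each attains its maximal rank outside a null set.
\end{proof}

Note that $\vartheta$ is unrestricted here. Its own code need not resemble that of $\theta$.

\subsection{Conventions and probabilistic tools}

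The letters $C$ and $c$ denote positive absolute constants. A hidden layer $\ell$ is \emph{late} if $\ell\ge\log L$. Terms $o(\cdot)$ refer to the limit \eqref{eq:regime}. They are uniform over late layers, over inputs, and over the values on which we condition, but may depend on parameters that are declared fixed. Estimates are asserted sufficiently far along the sequence. Put
\[
\Delta_\ell=\frac{3\pi}{\ell},\qquad s_\ell=s(R_\ell),\qquad q_\ell=\min\{1,R_\ell\},\qquad \Sigma=\sum_{\ell=2}^{L-1}\Psi(R_\ell).
\]
The numbers $\Psi(R_\ell)$, $s_\ell$ and $q_\ell$ agree up to absolute constant factors. For $\ell\ge2$ the sequence $q_\ell$ is nonincreasing and $q_\ell\ge\sqrt{\log\ell}/\ell$. Hence
\begin{equation}\label{eq:Sigma}
\Sigma\ge c(\log L)^{3/2},\qquad\text{and}\qquad \Delta_\ell=o(q_\ell)\ \text{ in late layers}.
\end{equation}

For a centered Gaussian process $Y$, write $\|\cdot\|$ for the standard deviation. We use three classical facts; see \cite{AT,Ver}.
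\begin{itemize}
\item[(G1)] (Sudakov--Fernique comparison with independent variables.) If $\|Y_i-Y_j\|\le\delta$ for all $i,j\le N$, then $\E\max Y_i\le\delta\sqrt{\log N}$. If $\|Y_i-Y_j\|\ge\delta$ for all $i\ne j$, then $\E\max Y_i\ge(1-o(1))\delta\sqrt{\log N}$ as $N\to\infty$.
\item[(G2)] (Concentration.) The variance of $\sup_xY(x)$ is at most $\sup_x\|Y(x)\|^2$.
\item[(G3)] (Dudley.) If $N(r)$ is the covering number for the metric $\|Y(x)-Y(y)\|$, then
$\E\sup_{\|Y(x)-Y(y)\|\le\delta}|Y(x)-Y(y)|\le C\int_0^\delta\sqrt{\log N(r)}\,dr$.
\end{itemize}
We also use the Bernstein and Chernoff inequalities, and the fact that a standard Gaussian matrix with $n$ rows and at most $n+1$ columns has norm at most $3\sqrt n$ with probability at least $1-e^{-cn}$ \cite{Ver}. Finally, the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{DKW} says that the empirical distribution function of $n$ i.i.d.\ samples is uniformly within $\delta$ of the true one with probability at least $1-2e^{-2n\delta^2}$.

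\section{Supporting lemmas on ranks and random neurons}\label{sec:lemmas}

\subsection{Two deterministic bounds}

\begin{lem}\label{lem:upper}
For almost every $\theta$, $\df(\theta)\le Q(\theta)+(d+L)n+1$.
\end{lem}

\begin{proof}
Let $\Lambda=\Lambda_{\code(\theta)}$ and let $\vartheta$ be arbitrary. The terms ``always active'' and ``co-active'' refer to $\theta$.

Take an invertible linear map acting on the always active coordinates of one layer. Apply it to the incoming weights and biases of that layer, and apply its inverse to the outgoing weights. This preserves $\Lambda(\vartheta)$, since every codeword equals $1$ on those coordinates. The weights between always active neurons of consecutive layers form a chain of linear maps. Such a chain is a direct sum of intervals, by Gabriel's theorem in type $A$ \cite{Gab}. In suitable bases, therefore, all these weights are $0$ or $1$.

After making this change, set to zero each weight between neurons that are not co-active. This also preserves $\Lambda(\vartheta)$. What remains are the effective weights, the weights of the first and last layers, and the biases. There are $N=Q(\theta)+(d+L)n+1$ of these. So the image of $\Lambda$ is covered by finitely many polynomial images of $\R^N$, and the rank of $\Lambda$ never exceeds $N$. Now apply Lemma \ref{lem:generic}.
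\end{proof}

A \emph{crossing pair} is a pair $(u,w)$ of neurons that cross, with $u$ in an earlier layer than $w$. By Lemma \ref{lem:cube}, there is then a codeword $\ba$ which stays in $\code(\theta)$ however its entries at $u$ and $w$ are changed. Let $\ba(u,w)$ be the lexicographically first one, and write $G_{uw}=G_{uw}^{\ba(u,w)}$. We regard $G_{uw}$ as a polynomial in freely varying weights.

\begin{lem}\label{lem:lower}
For almost every $\theta$ the following holds. Let $\mathcal P$ be a set of crossing pairs $(u,w)$ such that $\ba(u,w)$ has an active neuron in every hidden layer after $w$. Then, at any choice of weights $W^*$, the differentials of the $G_{uw}$, $(u,w)\in\mathcal P$, span a space of dimension at most $\df(\theta)$.
\end{lem}

\begin{proof}
The number $f(\ba)=F^{\ba,\vartheta}(0)$ is affine in each entry $a_v$. Let $\partial_v$ be the difference between the values at $a_v=1$ and $a_v=0$. At $\ba=\ba(u,w)$, writing $\zeta_v=z_v^{\ba,\vartheta}(0)$, we have
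\[
\partial_wf=\delta_w\zeta_w,\qquad \partial_u\partial_wf=\delta_wG_{uw}\zeta_u ,
\]
where $\delta_w$ is the gain from $w$ to the output. By hypothesis $\delta_w$ is a nonzero polynomial, and so is $\zeta_w$. Both left sides are linear functions of $\Lambda_{\code(\theta)}(\vartheta)$. Hence the rational map
\[
\vartheta\longmapsto\big(G_{uw}\,\zeta_u/\zeta_w\big)_{(u,w)\in\mathcal P}
\]
factors through $\Lambda_{\code(\theta)}$ on a dense open set. By Lemma \ref{lem:generic} and lower semicontinuity of rank, its rank is at most $\df(\theta)$ wherever the denominators are nonzero.

Set every bias in layer $\ell$ equal to $\lambda^\ell$, and let $\lambda\to\infty$. If $v$ is in layer $\ell$, then $\lambda^{-\ell}\zeta_v$ tends to $1$ coefficientwise, as a polynomial in the weights. After each component of the rational map is multiplied by a suitable power of $\lambda$, its differential in the weights at $W^*$ tends to that of $G_{uw}$. Rank cannot increase in the limit.
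\end{proof}

\subsection{Angles between inputs}

Let $X_\ell(x)=(h_\ell(x),1)$, and let $\Theta_\ell(x,y)$ be the angle between $X_\ell(x)$ and $X_\ell(y)$. The metric space $(\R^d,\Theta_0)$ is an open hemisphere of $S^d$. For $r\le1$ it has an $r$-net with at most $(C/r)^d$ points. We always have $\Theta_0(x,y)\le|x-y|$, and on the unit ball we have $\Theta_0(x,y)\ge|x-y|/2$.

\begin{lem}\label{lem:angles}
There are events $\cE_1\supset\cdots\supset\cE_{L-1}=:\cE$, with $\cE_\ell$ determined by the first $\ell$ layers and $\P(\cE)\ge1-e^{-L}$, with the following property. On $\cE_\ell$ we have $\Theta_\ell\le C6^L\Theta_0$ on $\R^d\times\R^d$. If $\ell+1\ge\log L$, then also
\[
\Theta_\ell=(1+o(1))\frac{3\pi\Theta_0}{3\pi+\ell\,\Theta_0}+O(2^{-L}).
\]
\end{lem}

\begin{proof}
Let $U_0=X_0/|X_0|$, with last coordinate $\omega=1/|X_0|$. For $\ell\ge1$ let $U_\ell=\sqrt{d/n}\,X_\ell/|X_0|$. Then
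\[
U_{\ell+1}=\Big(\sqrt{2/n}\;\sigma(\Gamma_{\ell+1}U_\ell),\ \sqrt{d/n}\;\omega\Big),
\]
where the $\Gamma_\ell$ are independent standard Gaussian matrices. We require on $\cE_\ell$ that $\Gamma_1,\ldots,\Gamma_\ell$ have norm at most $3\sqrt n$. Induction then gives
\begin{equation}\label{eq:lip}
|U_\ell(x)-U_\ell(y)|\le6^\ell\,\Theta_0(x,y).
\end{equation}

\emph{One layer.} For a standard Gaussian vector $g$, let $\Phi_a=\sqrt2\,\sigma(g\cdot a)$, viewed as a square-integrable random variable. Its norm is $|a|$. If $a$ and $b$ make an angle $\phi$, then $\Phi_a$ and $\Phi_b$ make the angle $\psi(\phi)\le\pi/2$ given by the arc-cosine formula \cite{CS},
\[
\cos\psi(\phi)=\cos\phi+\frac{\sin\phi-\phi\cos\phi}{\pi}.
\]
So $0<\psi(\phi)<\phi$ on $(0,\pi]$ and $\psi(\phi)=\phi-\phi^2/(3\pi)+O(\phi^3)$. Consequently $\chi(\phi)=1/\psi(\phi)-1/\phi$ satisfies
\begin{equation}\label{eq:chi}
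c\le\chi(\phi)\le C,\qquad \chi(\phi)=\frac1{3\pi}+O(\phi).
\end{equation}

For distinct unit vectors $a$ and $b$, consider $\Phi_a$ and the unit vector along $\Phi_b-\Phi_a$. They make an angle in $[\pi/2,3\pi/4]$. Both have bounded subgaussian norm, because $|\Phi_b-\Phi_a|\le\sqrt2|g\cdot(b-a)|$ and $\psi(\phi)\ge c\phi$. Apply Bernstein's inequality to their squares and their product. For small $\eps$, outside an event of probability $6e^{-c\eps^2n}$, the linear map
\[
\Phi_a\mapsto\sqrt{2/n}\,\sigma(\Gamma a),\qquad \Phi_b\mapsto\sqrt{2/n}\,\sigma(\Gamma b)
\]
multiplies all lengths in its plane by $1+O(\eps)$. It therefore multiplies all angles by $1+O(\eps)$. By homogeneity, $a$ and $b$ need not be unit vectors.

Fix a $12^{-L}$-net $\mathcal N$ of $(\R^d,\Theta_0)$ with at most $e^{CdL}$ points. Take $\eps=C_1\sqrt{dL/n}$ with $C_1$ a large constant, so that $L\eps\to0$ by \eqref{eq:regime}. We further require on $\cE_\ell$ that the preceding estimate holds for $a=U_j(x)$, $b=U_j(y)$ and $\Gamma=\Gamma_{j+1}$, for all $j<\ell$ and all distinct $x,y\in\mathcal N$. A union bound gives $\P(\cE)\ge1-e^{-L}$.

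\emph{Iteration.} We claim that on $\cE_\ell$, for distinct $x,y\in\mathcal N$,
\begin{gather*}
|U_\ell(x)|=1+O(\ell\eps),\qquad |U_\ell(x)-U_\ell(y)|\le(1+O(\ell\eps))\Theta_0,\\
\frac1{\Theta_\ell}=(1+O(\ell\eps))\Big(\frac1{\Theta_0}+\sum_{j<\ell}\chi(\Theta_j)\Big).
\end{gather*}
Assume this for $\ell$. Let $p$ and $p'$ be $U_{\ell+1}(x)$ and $U_{\ell+1}(y)$ with the last coordinate removed. Up to factors $1+O(\eps)$, passing to $p,p'$ preserves the norms, does not increase the distance, and turns the angle into $\psi(\Theta_\ell)$. In particular $|p'-p|\le2\Theta_0$, and the component of $p'-p$ orthogonal to $p$ has length at least $c\Theta_0/L$.

Restoring the last coordinate is a map $v\mapsto(v,\mu(v))$ on the span of $p$ and $p'$. Here $\mu$ is linear, $|\mu(p)|\le\sqrt{d/n}$ and $|\mu(p'-p)|\le\sqrt{d/n}\,\Theta_0$. So $\mu$ has norm at most $CL\sqrt{d/n}$. The map thus multiplies lengths and angles by $1+O(dL^2/n)=1+o(\eps)$. This proves the claim for $\ell+1$.

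By \eqref{eq:chi}, the claim first gives $\Theta_j\le C/(j+1)$, and then $\sum_{j<\ell}\chi(\Theta_j)=\ell/(3\pi)+O(\log(\ell+1))$. This proves the asymptotic formula on $\mathcal N$. By \eqref{eq:lip}, moving an input to a nearest point of $\mathcal N$ moves $U_\ell$ by at most $2^{-L}$. Hence $|U_\ell|\ge1/2$ everywhere, and both assertions follow on all of $\R^d\times\R^d$.
\end{proof}

\subsection{A neuron as a Gaussian process}

Let $v$ be a neuron in layer $\ell$, and let $g_v$ be its row of $\Gamma_\ell$. Put
\[
e=\frac{X_{\ell-1}(0)}{|X_{\ell-1}(0)|},\qquad V(x)=\frac{X_{\ell-1}(x)}{X_{\ell-1}(x)\cdot e}-e,\qquad \xi_v=g_v\cdot e,\qquad Y_v(x)=g_v\cdot V(x).
\]
The denominator in $V$ is positive, and $V(x)$ is orthogonal to $e$. Thus
\[
z_v(x)\ \text{ is a positive multiple of }\ \xi_v+Y_v(x),\qquad\text{and}\qquad Y_v(0)=0 .
\]
We call $v$ \emph{positive} or \emph{negative} according to the sign of $\xi_v$.

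Given the earlier layers, the $\xi_v$ of layer $\ell$ are independent standard normal variables, and they are independent of the Gaussian processes $Y_v$. It follows that the family $\Xi=(\xi_v)$, taken over all neurons of the network, is i.i.d.\ standard normal. It also follows that conditioning on $\Xi$, in addition to the earlier layers, does not change the law of $Y_v$.

Suppose that $\ell$ is late, and condition on earlier layers for which $\cE_{\ell-1}$ holds. All vectors $X_{\ell-1}(x)$ are then within angle $O(1/\ell)$ of $e$. On this cap, central projection changes distances by a factor $1+O(\ell^{-2})$. So Lemma \ref{lem:angles} gives
\begin{equation}\label{eq:metric}
\|Y_v(x)-Y_v(y)\|=|V(x)-V(y)|=(1+o(1))\frac{\Delta_\ell\,\Theta_0(x,y)}{\Delta_\ell+\Theta_0(x,y)}+O(2^{-L}),
\end{equation}
and also $|V(x)-V(y)|\le C6^L\Theta_0(x,y)$. The distance \eqref{eq:metric} is at most $(1+o(1))\Delta_\ell$, with asymptotic equality when $\ell\,\Theta_0(x,y)\to\infty$. By (G2), every supremum of values or increments of $Y_v$ has standard deviation $O(\Delta_\ell)$. This is $o(R_\ell)$, since $R_\ell=\Delta_\ell\sqrt{d\log\ell}$.

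\begin{lem}\label{lem:field}
There is an absolute constant $C_0$ such that, under this conditioning, the following hold for fixed $t\in(0,1)$ and $\alpha\in[0,1)$.
\begin{itemize}
\item[(a)] Let $\osc_t(v)=\sup\{|Y_v(x)-Y_v(y)|:\Theta_0(x,y)\le t/\ell\}$. Then $\osc_t(v)\le C_0tR_\ell$, both in expectation and with probability $1-o(1)$.
\item[(b)] $\E\sup_{\R^d}Y_v\le(1+o(1))R_\ell$.
\item[(c)] If $B$ is a Euclidean ball of radius $\ell^{-\alpha}/4$ inside the unit ball, then $\E\sup_BY_v\ge(\sqrt{1-\alpha}-o(1))R_\ell$.
\end{itemize}
\end{lem}

\begin{proof}
The covering numbers for \eqref{eq:metric} satisfy $N(r)\le(C/r)^d$ when $C2^{-L}\le r\le1$, and $N(r)\le(C6^L/r)^d$ for smaller $r$. By (G3) with $\delta=2t/\ell$,
\[
\E\osc_t(v)\le \frac{Ct}{\ell}\sqrt{d\log(C\ell/t)}+C2^{-L}\sqrt{dL}\le CtR_\ell .
\]
Concentration gives (a).

For (b), apply (G1) on a $(t/\ell)$-net with at most $(C\ell/t)^d$ points. With (a), this gives $\E\sup Y_v\le(1+C_0t+o(1))R_\ell$ for every fixed $t$.

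For (c), comparison of volumes shows that $B$ contains at least $(\ell^{1-\alpha}/(4\log\ell))^d$ points at mutual distances at least $(\log\ell)/\ell$. Their distances in \eqref{eq:metric} are $(1+o(1))\Delta_\ell$, so (G1) applies.
\end{proof}

\begin{cor}\label{cor:switch}
Under the same conditioning, $v$ is switching with probability $(1+o(1))s_\ell$, independently of the sign of $\xi_v$. Consequently $1-2p_\ell=(1+o(1))s_\ell$ in late layers.
\end{cor}

\begin{proof}
The neuron is switching exactly when $\inf Y_v<-\xi_v<\sup Y_v$. Since $Y_v$ is symmetric and $Y_v(0)=0$, this has probability $\E\,s(\sup Y_v)$. The function $s$ is increasing and concave with $s(0)=0$, so $|s(r)-s_\ell|\le s_\ell\,|r/R_\ell-1|$. Lemma \ref{lem:field}, with $\alpha=0$, and concentration give $\E|\sup Y_v-R_\ell|=o(R_\ell)$. This proves the estimate.

Replacing $g_v$ by $-g_v$ preserves switching, reverses the sign of $\xi_v$, and exchanges the other two kinds of neuron. Since $e^{-L}=o(s_\ell)$, the remaining claims follow.
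\end{proof}

The next lemma says that every codeword is close to the codeword of the input $0$.

\begin{lem}\label{lem:flips}
With probability $1-o(1)$, for every late layer $\ell$ and every $x\in\R^d$, at most $Cn/\ell$ positive neurons of layer $\ell$ are inactive at $x$.
\end{lem}

\begin{proof}
Such a neuron has $|\xi_v|\le|Y_v(x)|$. Condition as above, and let $x'$ be a point of the net $\mathcal N$ from Lemma \ref{lem:angles}. The events $|\xi_v|\le|Y_v(x')|+1/\ell$ are independent over the layer and have probability $O(1/\ell)$. By Chernoff's inequality, at most $Cn/\ell$ of them occur, except with probability $e^{-cn/L}$. Since $Le^{CdL}e^{-cn/L}\to0$, with probability $1-o(1)$ this holds for all late $\ell$ and all $x'\in\mathcal N$.

For general $x$, take a nearest $x'\in\mathcal N$. On $\cE$,
\[
\sum_v|Y_v(x)-Y_v(x')|^2\le9n\,|V(x)-V(x')|^2\le Cn4^{-L}.
\]
So at most $Cn\ell^24^{-L}\le n/\ell$ neurons have $|Y_v(x)-Y_v(x')|>1/\ell$.
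\end{proof}

\subsection{Pairs of neurons}

The relative position of two neurons is governed by a circle in the plane of their values $\xi$.

\begin{lem}\label{lem:pairs}
Fix $\beta,\beta',\gamma>0$. Let $u$ and $w$ be neurons in late layers $\ell$ and $k$, where $\ell<k\le2\ell$.
\begin{itemize}
\item[(a)] Suppose that $\beta^2+\beta'^2<1$, $|\xi_u|\le\beta R_\ell$ and $\gamma q_k\le|\xi_w|\le\beta'R_k$. Then
\[
\P(\cE\text{ holds and $u,w$ do not cross}\mid\Xi)=o(1).
\]
\item[(b)] Suppose that $\beta^2+\beta'^2>1$, $\xi_u\le-\beta R_\ell$ and $\xi_w\le-\beta'R_k$. Then
\[
\P(\cE\text{ holds and $u,w$ are co-active}\mid\Xi)=o(1).
\]
\end{itemize}
\end{lem}

\begin{proof}
We condition on $\Xi$ and reveal the layers in order. Statements about $Y_u$ are made on $\cE_{\ell-1}$, given the first $\ell-1$ layers. Statements about $Y_w$ are made on $\cE_{k-1}$, given the first $k-1$ layers, which determine $z_u$.

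(a) We first find many well separated connected pieces of the zero set of $z_u$. Fix $\alpha$ with $\beta'^2<\alpha<1-\beta^2$, and then $t\in(0,1)$ with $\beta+C_0t<\sqrt{1-\alpha}$. The ball of radius $1/2$ about the origin contains at least $(\ell^\alpha/2)^d$ points at mutual distances at least $\ell^{-\alpha}$. Surround each by a ball of radius $\ell^{-\alpha}/4$. Call such a ball \emph{good} if it contains points $p^+$ and $p^-$ with $\pm Y_u(p^\pm)>(\beta+C_0t)R_\ell$.

By Lemma \ref{lem:field}(c), symmetry and concentration, each ball is good with probability $1-o(1)$. By Markov's inequality and Lemma \ref{lem:field}(a), with probability $1-o(1)$ at least half of the balls are good and $\osc_t(u)\le C_0tR_\ell$. Assume this. There are then at least $\ell^{(\alpha-o(1))d}$ good balls.

For a good ball, $\pm z_u>0$ at all points within distance $t/\ell$ of $p^\pm$. Since $d\ge2$, there is a unit vector $\nu$ orthogonal to $p^+-p^-$. Consider the rectangle $[p^-,p^+]+[-t/\ell,t/\ell]\,\nu$. A continuous function that is positive on one side of a rectangle and negative on the opposite side vanishes on a connected set joining the other two sides (see \cite{Bro}). So the $i$th good ball yields a connected set $K_i\subset\{z_u=0\}$ containing points $x_i,y_i$ with $|x_i-y_i|\ge2t/\ell$. The sets $K_i$ lie in the unit ball, at mutual distances at least $\ell^{-\alpha}/3$.

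We now show that $z_w$ changes sign on one of the $K_i$. Write $Y=Y_w$ and $\Delta=\Delta_k$. By \eqref{eq:metric}, $\|Y(x_i)-Y(y_i)\|\ge\kappa\Delta$ with $\kappa=t/11$. Values of $Y$ at points of different sets $K_i$ are at distance $(1+o(1))\Delta$. Let $\overline Y_i=(Y(x_i)+Y(y_i))/2$. The Hilbert space identity
\[
|a+b-a'-b'|^2=|a-a'|^2+|a-b'|^2+|b-a'|^2+|b-b'|^2-|a-b|^2-|a'-b'|^2
\]
gives $\|\overline Y_i-\overline Y_j\|\le(\rho+o(1))\Delta$, where $\rho=\sqrt{1-\kappa^2/2}<1$.

Fix $\lambda>1$ with $\lambda\rho<1$ and $\lambda^2\beta'^2<\alpha$, and set $M=\lceil\exp(\lambda^2\xi_w^2/\Delta^2)\rceil$. Then $M\le2k^{\lambda^2\beta'^2d}$, which is less than the number of good balls. Also $\Delta=o(|\xi_w|)$ by \eqref{eq:Sigma}, so $M\to\infty$. By (G1) and (G2), with probability $1-o(1)$,
\[
\max_{i\le M}\overline Y_i\le(\lambda\rho+o(1))|\xi_w|<|\xi_w|<(\lambda-o(1))|\xi_w|\le\max_{i\le M}Y(x_i).
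\]
By symmetry we may assume that $\xi_w<0$. For the index $i$ attaining the last maximum, $\xi_w+Y(x_i)>0>\xi_w+\overline Y_i$. Hence $z_w(x_i)>0>z_w(y_i)$, and $z_w$ vanishes somewhere on $K_i$.

(b) Fix $t\in(0,1)$ so small that $\beta_1=\beta-2C_0t$ and $\beta_1'=\beta'-2C_0t$ are positive and $\beta_1^2+\beta_1'^2>1$. Take a $(t/k)$-net $\mathcal M$ of $(\R^d,\Theta_0)$ with at most $\ell^{(1+o(1))d}$ points.

By Jung's theorem, a subset of Euclidean space with diameter $\delta$ lies in a ball of radius $\delta/\sqrt2$. Apply this to $V(\R^d)\subset e^\perp$ in the layer of $u$. Let $V_*$ be the center, and put $Y'_u=Y_u-g_u\cdot V_*$. Then $\|Y_u'(x)\|\le(1+o(1))\Delta_\ell/\sqrt2$ for all $x$, so
\[
\P\big(Y_u'(x)\ge\beta_1R_\ell\big)\le\ell^{-(\beta_1^2-o(1))d}.
\]
Define $Y'_w$ in the same way. By successive conditioning, the probability that $\cE$ holds and some $x\in\mathcal M$ has both $Y_u'(x)\ge\beta_1R_\ell$ and $Y_w'(x)\ge\beta_1'R_k$ is at most
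\[
\ell^{(1-\beta_1^2-\beta_1'^2+o(1))d}=o(1).
\]

Since $V(0)=0$, we have $|V_*|\le\Delta_\ell$. So with probability $1-o(1)$, both $|g_u\cdot V_*|$ and $\osc_t(u)$ are at most $C_0tR_\ell$, and likewise for $w$. If an input then activates both neurons, a nearest point of $\mathcal M$ satisfies the two inequalities just excluded.
\end{proof}

\section{Proof of the Main Results}\label{sec:proof-main}

The lower bound is contained in the following lemma, which we prove in Section \ref{sec:key}.

\begin{lem}\label{lem:key}
For each fixed $\gamma\in(0,1/4)$, with probability $1-o(1)$,
\[
\df(\theta)\ge(1-C\gamma)\,n^2\Sigma .
\]
\end{lem}

The matching upper bound comes from counting effective weights.

\begin{lem}\label{lem:count}
$\E\,Q(\theta)\le(1+o(1))\,n^2\Sigma$.
\end{lem}

\begin{proof}
At most $n^2\log L$ weights leave a hidden layer that is not late, and this is $o(n^2\Sigma)$ by \eqref{eq:Sigma}. So let $u$ be in a late layer $\ell$ and let $w$ be in layer $\ell+1$. It suffices to show that the weight from $u$ to $w$ is effective with probability at most $\Psi(R_\ell)+o(q_\ell)$. We split according to the signs of $\xi_u$ and $\xi_w$. We apply Corollary \ref{cor:switch} to the two layers in turn, using $s_{\ell+1}=(1+o(1))s_\ell$ and $e^{-L}=o(q_\ell)$.

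If both neurons are positive, they must not both be always active. This contributes
\[
\tfrac14-\tfrac14(1-s_\ell)^2+o(q_\ell)=\tfrac12s_\ell-\tfrac14s_\ell^2+o(q_\ell).
\]
If the signs differ, the negative neuron must be switching. This contributes at most $\frac12s_\ell+o(q_\ell)$.

We claim that two negative neurons contribute at most $\frac14(1-e^{-R_\ell^2/2})+o(q_\ell)$. It is enough to check this along sequences of architectures and late layers for which $R_\ell$ has a limit $R\in[0,\infty]$. If $R=\infty$, the trivial bound $1/4$ suffices. If $R=0$, we use that both neurons must be switching, which has probability $O(s_\ell^2)+e^{-L}=o(q_\ell)$. Otherwise, Lemma \ref{lem:pairs}(b) applies to each fixed value of $(\xi_u,\xi_w)$ in the open negative quadrant with $\xi_u^2+\xi_w^2>R^2$. By dominated convergence, the contribution is asymptotically at most the Gaussian measure of a quarter disc of radius $R$. This measure is $\frac14(1-e^{-R^2/2})$.

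The three bounds add up to $\Psi(R_\ell)+o(q_\ell)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorems \ref{thm:main} and \ref{thm:structure}}]
Let $A=\df(\theta)/(n^2\Sigma)$ and $B=Q(\theta)/(n^2\Sigma)$. By Lemma \ref{lem:upper} and \eqref{eq:regime}, $A\le B+o(1)$ almost surely, with a deterministic error. So Lemma \ref{lem:count} bounds both means by $1+o(1)$. Since $\gamma$ is arbitrary, Lemma \ref{lem:key} gives $\E(1-A)_+\to0$, and therefore also $\E(1-B)_+\to0$. Now
\[
\E|A-1|=\E A-1+2\,\E(1-A)_+\longrightarrow0,
\]
and the same holds for $B$. In particular $A/B\to1$ in probability.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:regimes}}]
As $r\to0$ we have $\Psi(r)\sim s(r)\sim\sqrt{2/\pi}\,r$. For fixed $d$, therefore,
\[
\Sigma\sim3\sqrt{2\pi d}\sum_{\ell=2}^{L-1}\frac{\sqrt{\log\ell}}{\ell}\sim\sqrt{8\pi d}\,(\log L)^{3/2}.
\]
This proves (a). For (b), let $0<\tau<\infty$ and $y\in(0,1)$. Then $\log(yL)\sim\frac12\log d$, so $R_{\lceil yL\rceil}\to3\pi/(\sqrt2\,\tau y)$. Since $R_\ell$ decreases in $\ell\ge2$, this limit extends to $\tau=0$ and $\tau=\infty$. Bounded convergence gives the limit of $\Sigma/L$, and $D\sim n^2L$.
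\end{proof}

\section{Proof of Lemma \ref{lem:key}}\label{sec:key}

Fix $\gamma\in(0,1/4)$. We apply Lemma \ref{lem:lower} at weights $W^*$ supported on disjoint paths through the positive neurons. At such weights the differential of a gain is a short sum of coordinates, and the rank can be found by counting.

\subsection{Strands and probes}

Call a neuron $v$ in a late layer $\ell$
\[
\text{an \emph{anchor} if }\ \gamma q_\ell\le\xi_v\le2\gamma q_\ell,\qquad
\text{a \emph{target} if }\ 2\gamma q_\ell<|\xi_v|\le(1-2\gamma)R_\ell .
\]
Say that $\Xi$ is \emph{typical} if, in every layer and for every interval, the proportion of the $\xi_v$ in that interval is within $2\sqrt{L/n}$ of its Gaussian measure. By the DKW inequality this has probability $1-o(1)$. By \eqref{eq:regime} and \eqref{eq:Sigma}, $\sqrt{L/n}=o(q_\ell)$.

Put $m=\lfloor(1-\gamma)n/2\rfloor$. For typical $\Xi$, each late layer $\ell$ has at least $m$ positive neurons, and the proportion of anchors among them is between $c\gamma q_\ell$ and $\gamma q_\ell$. By concavity of $s$, the layer has $n(s_\ell/2+O(\gamma q_\ell))$ targets of each sign.

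We now introduce extra randomness. Given the network, and independently for each late layer $\ell$, choose a uniformly random sequence $v_{\ell,1},\ldots,v_{\ell,m}$ of distinct positive neurons. For $1\le i\le m$, the path $(v_{\ell,i})_\ell$ is called \emph{strand} $i$. Let
\[
J=\{\ell:2\log L\le\ell\le(1-\gamma)L\},\qquad k_\ell=\lfloor\ell/(\log\ell)^{1/4}\rfloor .
\]
For $\ell\in J$ we have $k_\ell=o(\ell)$ and $k_\ell q_\ell\to\infty$. All layers $\ell'$ within distance $k_\ell$ of $\ell$ are late, and $q_{\ell'}=(1+o(1))q_\ell$. Monotonicity of $q_\ell$ and \eqref{eq:Sigma} give
\begin{equation}\label{eq:J}
\sum_{\ell\in J}\Psi(R_\ell)\ge(1-C\gamma)\Sigma .
\end{equation}

\begin{defn}
A \emph{probe} is a triple $(v,i,\pm)$, where $v$ is a target in a layer $\ell\in J$ and $i$ is a strand not containing $v$. Let $v^*$ be the nearest anchor on strand $i$ after layer $\ell$ (for the sign $+$) or before layer $\ell$ (for the sign $-$). The probe \emph{succeeds} if the following hold.
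\begin{itemize}
\item[(P1)] The anchor $v^*$ exists and is at most $k_\ell$ layers away.
\item[(P2)] The neurons $v$ and $v^*$ cross.
\item[(P3)] In the codeword chosen for this crossing pair, the neurons of strand $i$ are active in all layers strictly between $v$ and $v^*$. So are those of the strand through $v$, if there is one.
\end{itemize}
\end{defn}

\begin{lem}\label{lem:probes}
With probability $1-o(1)$, only $o(n^2\Sigma)$ probes fail.
\end{lem}

\begin{proof}
Let $\cE'$ be the intersection of $\cE$ with the event of Lemma \ref{lem:flips}. Condition on a typical $\Xi$. There are $O(n^2\Sigma)$ triples $(v,i,\pm)$ with $v$ a target in a layer of $J$. By Markov's inequality, it suffices to show that each triple has probability $o(1)$ of being a failed probe while $\cE'$ holds.

Condition (P1) fails with probability at most $(1-c\gamma q_\ell)^{k_\ell}=o(1)$.

Given $\Xi$, the strands are independent of the network. So we may condition on them and apply Lemma \ref{lem:pairs}(a) with $\{\beta,\beta'\}=\{2\gamma,1-2\gamma\}$. Hence the probability that $\cE$ and (P1) hold while (P2) fails is $o(1)$.

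For (P3), condition on a network in $\cE'$, on the strand positions in layer $\ell$, and on $v^*$, and assume (P1) and (P2). The codeword is now fixed. In each intermediate layer, the conditioning tells us only that strand $i$ avoids the anchors there. That event has probability at least $1/2$, so the conditioning at most doubles probabilities in that layer. By Lemma \ref{lem:flips}, each of the at most two relevant strands meets an inactive neuron there with probability at most $C/\ell$. Thus (P3) fails with probability at most $Ck_\ell/\ell=o(1)$.
\end{proof}

Let $W^*$ give weight $1$ to each edge between consecutive neurons of a strand, and weight $0$ to every other edge. Write $[v]$ for the strand through $v$, or for $\{v\}$ if there is none. Write $dW(u\to w)$ for the differential of the weight from $u$ to $w$.

Suppose that $(u,w)$ is a crossing pair with $[u]\ne[w]$. Suppose also that the neurons of $[u]$ and $[w]$ in the layers strictly between $u$ and $w$ are active in $\ba(u,w)$. A path from $u$ to $w$ contributes to the differential of $G_{uw}$ at $W^*$ only if exactly one of its edges has weight $0$. Such a path follows $[u]$, jumps once, and then follows $[w]$. Therefore
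\begin{equation}\label{eq:diff}
dG_{uw}=\sum dW(u'\to w')\qquad\text{at }W^*,
\end{equation}
where the sum is over the edges from $u'\in[u]$ to $w'\in[w]$ that lie between the layers of $u$ and $w$.

Different ordered pairs $([u],[w])$ involve disjoint sets of weights in \eqref{eq:diff}, so their ranks add. We consider three cases, which correspond to the three terms in the proof of Lemma \ref{lem:count}.

\subsection{Case 1: two strands}

Fix an ordered pair $(i,j)$ of distinct strands, and let
\[
P_\ell=\sum_{\ell'\le\ell}dW(v_{\ell'-1,i}\to v_{\ell',j}),
\]
where $\ell'-1$ ranges over late layers. For $\ell$ beyond the first late layer, the $P_\ell$ are linearly independent. If $u=v_{\ell_1,i}$ and $w=v_{\ell_2,j}$, then \eqref{eq:diff} reads $dG_{uw}=P_{\ell_2}-P_{\ell_1}$.

Call $\ell\in J$ \emph{eligible} for $(i,j)$ if neither $v_{\ell,i}$ nor $v_{\ell,j}$ is an anchor and at least one is a target. To an eligible $\ell$ assign the probe $(v_{\ell,j},i,-)$ if $v_{\ell,j}$ is a target, and the probe $(v_{\ell,i},j,+)$ otherwise. Distinct triples $(\ell,i,j)$ receive distinct probes.

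A successful probe gives the differential $\pm(P_\ell-P_{\ell^*})$, where $\ell^*$ is the layer of its anchor. That layer is not eligible for $(i,j)$. So $P_\ell$ appears in no other differential obtained in this way, and these differentials are linearly independent.

It remains to count. Given the signs of the neurons, the values $\xi$ at $v_{\ell,1},\ldots,v_{\ell,m}$ are independent half-normal variables. By the DKW inequality, with probability $1-o(1)$, in every layer $\ell\in J$ these neurons include $T=m(s_\ell+O(\gamma q_\ell))$ targets and $N\ge(1-\gamma)m$ non-anchors. The number of pairs $(i,j)$ for which $\ell$ is eligible is then
\begin{equation}\label{eq:case1}
T(2N-T-1)\ge n^2\big(\tfrac12s_\ell-\tfrac14s_\ell^2-C\gamma q_\ell\big).
\end{equation}

\subsection{Case 2: a strand and a negative neuron}

Let $v$ be a negative target in a layer $\ell\in J$, so that $[v]=\{v\}$. By \eqref{eq:diff}, a successful probe $(v,i,-)$ gives $dW(v_{\ell-1,i}\to v)$, and a successful probe $(v,i,+)$ gives $dW(v\to v_{\ell+1,i})$. These coordinates are all different. The number of such probes in layer $\ell$ is
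\begin{equation}\label{eq:case2}
2mn\big(\tfrac12s_\ell+O(\gamma q_\ell)\big)\ge n^2\big(\tfrac12s_\ell-C\gamma q_\ell\big).
\end{equation}

\subsection{Case 3: two negative neurons}

Consider negative neurons $u$ in a layer $\ell\in J$ and $w$ in layer $\ell+1$ with
\[
\xi_u^2+\xi_w^2\le(1-\gamma)R_\ell^2,\qquad |\xi_w|\ge\gamma q_\ell .
\]
If they cross, then $dG_{uw}=dW(u\to w)$.

These conditions define a planar region whose horizontal and vertical sections are intervals. For typical $\Xi$, the proportion of pairs $(u,w)$ satisfying them is therefore within $o(q_\ell)$ of the Gaussian measure of the region. So the number of such pairs is $O(n^2q_\ell)$, and it is at least
\begin{equation}\label{eq:case3}
n^2\big(\tfrac14(1-e^{-R_\ell^2/2})-C\gamma q_\ell\big).
\end{equation}
The region is covered by finitely many rectangles $\{|\xi_u|\le\beta R_\ell,\ |\xi_w|\le\beta'R_{\ell+1}\}$ with $\beta^2+\beta'^2<1$, where the pairs $(\beta,\beta')$ depend only on $\gamma$. By Lemma \ref{lem:pairs}(a) and Markov's inequality, with probability $1-o(1)$ only $o(n^2\Sigma)$ of these pairs, over all $\ell\in J$, fail to cross.

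\medskip

We now combine the three cases. Let $\mathcal P$ consist of the crossing pairs given by the successful probes of Cases 1 and 2, together with the crossing pairs of Case 3. Their gains have linearly independent differentials at $W^*$. By Lemma \ref{lem:flips}, with probability $1-o(1)$ every codeword has at least $m-Cn/\ell>0$ active neurons in each late layer $\ell$, so Lemma \ref{lem:lower} applies. Adding \eqref{eq:case1}, \eqref{eq:case2} and \eqref{eq:case3}, and using Lemma \ref{lem:probes} and \eqref{eq:J}, we obtain
\[
\df(\theta)\ge|\mathcal P|\ge n^2\sum_{\ell\in J}\big(\Psi(R_\ell)-C\gamma q_\ell\big)-o(n^2\Sigma)\ge(1-C\gamma)\,n^2\Sigma
\]
with probability $1-o(1)$. This proves Lemma \ref{lem:key}. \qed

\section{Other architectures}\label{sec:other}

\subsection{Several outputs}
Theorems \ref{thm:main} and \ref{thm:structure} and Corollary \ref{cor:regimes} hold unchanged for any output dimension $1\le n_L\le n$. The first output alone gives the lower bound. In Lemma \ref{lem:upper}, the other outputs add at most $n(n+1)=o(n^2\Sigma)$ parameters.

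\subsection{Other distributions and widths}
Lemmas \ref{lem:upper} and \ref{lem:lower} hold for almost every parameter, so they apply to any initialization with a density. Suppose that the weights and biases are independent and that those of each layer share a symmetric density. A neuron of layer $\ell$ is then switching with probability $1-2p_\ell$. Every effective weight has a switching endpoint, so for all $n_0$, $n$ and $L$, and one output,
\[
\E\df(\theta)\le2n^2\sum_{\ell=1}^{L-1}(1-2p_\ell)+(n_0+L)n+1 .
\]

The sharp asymptotics are proved here only for the Gaussian model under \eqref{eq:regime}. They do not cover bounded depth, or the architectures with $n=n_0$ sampled in \cite{GLR}. The hypothesis $n_0\ge2$ is needed for the rectangles in Lemma \ref{lem:pairs}. The quantity $n_0L^3/n$ bounds the accumulated effect of the biases on the angles in Lemma \ref{lem:angles}. When it is large we expect the biases to change the rate of contraction, and the value of $\df(\theta)$ in that range is not determined here.

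\end{document}
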